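# Rounding as a Resource: One Fixed Transformer Multiplies Integers of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with fixed weights and fixed depth can do arithmetic on integers no larger than its context length. When the operands fill the context, known fixed-depth constructions for multiplication use polynomial width or polynomial padding. We show that neither is needed, because the rounding already present in a log-precision transformer can do the work. By rounding query–key products, a hard-attention head of dimension four can test modular inner products of nearly logarithmic dimension. From this we build **a single transformer, of constant depth and width, that multiplies integers of every length in one forward pass**. It uses no padding, chain of thought, or positional encoding. It is correct in standard binary fixed-point and floating-point arithmetic with at least $c\log n$ bits. With looping, and still without padding, transformers divide in $O(\log\log n)$ iterations and exactly multiply a sequence of fixed-size integer matrices in $\lceil\log n\rceil$ iterations. The latter answers a question of Merrill and Sabharwal and extends their result on regular languages to weighted automata.

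## 1 Introduction

Merrill and Sabharwal (2025a) study *fully uniform* transformers, whose weights do not depend on the input length $n$. Their main tool is a lemma showing that a fixed number of layers can divide small integers, of value at most $n$. Their model rounds every addition and multiplication to $O(\log n)$ bits, and their constructions are designed to be indifferent to this rounding.

Much less is known about large integers, which occupy the whole context. Feng et al. (2024) multiply them at fixed depth and log precision using model dimension $O(n^2)$. Multiplication is in uniform $\mathsf{TC}^0$, so polynomial padding also suffices (Merrill and Sabharwal, 2025b). Running the fast Fourier transform level by level avoids both costs but takes logarithmic depth. In each case the model or its workspace grows. This suggests two questions:

1. **Large Operands:** Is the restriction to small integers necessary, or can one fixed transformer do exact arithmetic on operands as long as its input?
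2. **Useful Rounding:** Does rounding only limit a log-precision transformer, or can it take the place of width, padding, and depth?

We answer the first question by way of the second. Our main technical step, Lemma 1, is that the difference of two rounded products in an attention score tests whether $A_iX_j \bmod R$ lies in a given interval. This lets a head compute Fourier transforms over $\mathbb Z_q^r$, with $q$ small and $r$ almost logarithmic. We then reduce cyclic Fourier transforms to constantly many of these (Lemmas 4 and 5).

There are two consequences. First, **multiplication needs no growth in depth, width, or context** (Theorem 1). Only the precision grows, at the logarithmic rate already used to store a position. Second, **looping extends this to longer exact computations**, namely iterated matrix products (Theorem 2) and division (Theorem 3).

Rounding has been used constructively before. Li et al. (2024) and Zhou and Lu (2026) use overflow and underflow to make attention select exactly, and Nowak et al. (2026) study how finite-precision accumulation shapes expressivity. It is also classical that integer division strengthens unit-cost arithmetic (Bertoni et al., 1981). To our knowledge, rounding has not been used to make attention compute modular inner products or Fourier transforms.

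## 2 Preliminaries: Universal Transformers

We use the model of Merrill and Sabharwal (2025a). A **universal transformer** has an initial block of layers, a block that is repeated, and a final block. It has **fixed depth** if there is no repeated block. Its weights are rational and independent of the input length $n$.

Each sublayer *reads* some cells of the residual stream. It masks out the other cells and applies RMS norm, scaled as $v\mapsto v/\|v\|_2$ with $0\mapsto0$. Its output is added to the stream. Feedforward sublayers have one hidden ReLU layer. An attention head averages the values at the positions of maximum score. As in their Theorem 2, heads may be causal or unmasked.

Inputs start with a beginning-of-sequence (BoS) symbol and have no positional encodings or padding. Since our outputs are long, we read an output symbol at every position of the same forward pass. We write $\ell=\lceil\log_2 n\rceil$ and $e(\theta)=e^{2\pi i\theta}$, and let $F_m=(e(-x\xi/m))_{\xi,x\in\mathbb Z_m}$.

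### 2.1 Numerical Datatype and Precision

As in their Definition 4, every addition, multiplication, division, and normalization returns the element $[x]$ of the datatype nearest to the true result $x$. Weights are rounded in the same way, and any fixed rule may break ties. Dot products are summed in their natural order, with any bracketing.

**Definition 1** (Binary Format). Let $u=2^{-p}$. A datatype closed under negation is a *$p$-bit binary format* if:

1. it contains every multiple of $u$ in $[-2,2]$;
2. it contains no other number in $[1,2]$;
3. $|[x]-x|\le u\max(1,|x|)$ whenever $|x|\le2^p$.

Fixed point and floating point with $p$ fraction bits and enough range both qualify. We will use the following consequence of rounding to nearest:

$$|[x]-y|\le2|x-y|\quad\text{for every representable }y.\tag{1}$$

### 2.2 Token Programs

We describe our algorithms in a small intermediate language.

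**Definition 2** (Token Program). Each token $i\in\{0,\dots,n-1\}$ has a constant number of registers. A register holds a *word*, meaning an integer of absolute value $n^{O(1)}$. Initially, token $i$ knows $i$, $n$, and its input symbol. In one *step*, all tokens perform one of the following:

1. **Local arithmetic:** apply $+$, $-$, $\times$, or floor division to their own registers.
2. **Read:** copy a register from a token whose index they hold.
3. **Prefix sum:** token $i$ receives $\sum_{j\le i}v_j$.
4. **Window sum:** token $i$ receives the sum of $v_j$ over all $j$ with
$$A_iX_j\bmod R<J\quad\text{and}\quad A'_iX'_j\bmod R'<J'.$$
Here $A,A',X,X'$ are nonnegative registers, and the words $1\le J\le R$ and $1\le J'\le R'$ are common to all tokens.

Comparisons follow from floor division, and branching from multiplication by flags. A program may use $O(n)$ tokens, since each real token can play constantly many roles at a constant cost in steps.

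## 3 Fixed Depth Transformers Can Attend to Residues

The first three kinds of step need only approximate arithmetic. The fourth is where rounding matters.

**Lemma 1** (Simulation). *Consider a token program made of three fixed sequences of steps, of which the middle one is repeated. There are a universal transformer and a constant $c$ with the following property. In every $p$-bit binary format with $p\ge c\log n$, the transformer simulates the program on all inputs of length $n\ge3$, using one iteration per repetition.*

*Proof.* Appendix A implements steps 1–3. It also provides three facilities, for a number $\varepsilon\le n^{-C}$ with $C$ as large as we like:

- Any fixed integer polynomial $y$ in a token's registers can be placed in a cell as $\eta(y\pm\varepsilon n^{O(1)})$. The scale $\eta\le\varepsilon$ is inverse polynomial and common to all tokens.
- An integer given as a ratio of two quantities in this form can be written to a register.
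- Scratch cells are exactly zero at the start of each step.

We choose $C$ after the program and $c$ after $C$. It remains to implement a window sum.

*Setup.* By splitting the sum into constantly many parts and moving data with reads, we may assume that the *senders* $j$ and the *receivers* $i$ partition the tokens. We may also assume $v_j\ge0$. Adding $R$ to $A_i$ and $R'$ to $A_i'$ makes both positive. We include one extra sender, the *anchor*, with $X=X'=v=0$. It passes every test.

Let $W$ be a word bounding all these quantities, and put $H=100RR'W^2$. For the first test, define

$$\kappa_j=\frac{H+X_j}{2RH^4},\qquad B_{i,s}=H^3(2A_iH-2s+1-R)\quad\text{for }s\in\{0,J\}.$$

Then $H^{-3}/(2W)\le\kappa_j\le H^{-3}$, and $B_{i,s}$ is an integer between $H^3$ and $3WH^4$. Expanding the product gives

$$B_{i,s}\kappa_j+\frac12=\frac{A_iH}{R}+\frac{A_iX_j-s+1/2}{R}\pm\frac1{50R}.\tag{2}$$

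The first term on the right is an integer. The second is at least $1/(2R)$ away from every integer. The second test is set up in the same way.

*Finding $u$.* The rounded weights satisfy $[4/3]=4/3+\theta$ and $[5/3]=5/3-\theta$, where $|\theta|=u/3$. Two initial sublayers add $[4/3]-1$ and $[4/3]-[5/3]$ to one cell. These operations are exact by property 1, so the cell holds $3\theta=\pm u$. This is a variant of Kahan's well-known way to measure machine precision.

*Keys and values.* A sender reads $\eta(H+X_j)$ together with $\eta\cdot2RH^4$. This yields $\kappa_j$ up to error $O(H^{-9})+\varepsilon n^{O(1)}$, which it stores through a ReLU. It likewise stores two values: $\eta v_j$, and $\eta$ times the indicator of being the anchor. A receiver replaces $H+X_j$, $v_j$, and the indicator by $-1$. The ReLUs therefore leave its key and value cells **exactly zero**.

The head reads a cell containing $1$, these key and value cells, and the query cells described next. Its key $k_j$ for the first test is the sum of the normalized constant and the normalized key cell. At a sender,

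$$k_j=1+\kappa_j+O(H^{-6})\pm\varepsilon n^{O(1)}.\tag{3}$$

This number lies in $(1,1.01)$, so it is a multiple of $u$ by property 2.

*Queries.* For $B=B_{i,s}$, reading $(\eta,\eta B)$ gives $1/\sqrt{1+B^2}$ up to relative error $\varepsilon n^{O(1)}$. Reading this together with $\pm u$ and taking an absolute value gives $uB\pm u/100$ before rounding. Since $uB$ is representable, (1) shows that the stored value is $uB\pm u/50$.

At a receiver, the head's input has norm $1+n^{O(1)}u^2$, because the key and value cells vanish. By (1), the normalized constant is $1\pm u/100$ and the normalized query cell is $uB\pm u/20$. Their sum therefore rounds to **exactly** $1+uB$. For the first test we use

$$\text{query }\ \langle1+uB_{i,0},\,-(1+uB_{i,J})\rangle,\qquad\text{key }\ \langle k_j,\,k_j\rangle.$$

The second test supplies two more coordinates.

*Scores.* Let $i$ be a receiver and $j$ a sender. Since $k_j$ is a multiple of $u$,

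$$[(1+uB)k_j]=k_j+u\lfloor Bk_j+\tfrac12\rfloor=k_j+uB+u\lfloor B\kappa_j+\tfrac12\rfloor.$$

For the last equality, $B$ times the error in (3) is below $1/(10R)$, which is within the margin in (2). The same margin rules out rounding ties. By (2), the first two rounded products add up to $u(B_{i,0}-B_{i,J})$ plus $u$ times

$$\left\lfloor\frac{A_iX_j+1/2}{R}\right\rfloor-\left\lfloor\frac{A_iX_j-J+1/2}{R}\right\rfloor=\mathbb 1[A_iX_j\bmod R<J].$$

All four rounded products are multiples of $u$, have absolute value in $(1,1.1)$, and alternate in sign. Every sum of consecutive ones is thus representable, and the additions are exact. The score equals a quantity depending only on $i$, plus $u$ times the number of tests passed.

If $j$ is a receiver, then $k_j=1\pm u/100$ and $[(1+uB)k_j]=1+uB$. Such a token scores as if it passed neither test.

The anchor passes both tests, so the maximizers are exactly the senders that pass both. If there are $g$ of them and their values sum to $S$, the head returns $\eta S/g$ and $\eta/g$. We write the ratio $S$ to a register. ∎

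A window test can read the middle digit of a product. It therefore tests inner products by Kronecker substitution, much as word-level algorithms use multiplication on packed vectors (Fredman and Willard, 1993).

**Lemma 2** (Hyperplanes). *Suppose $d\log(dq)=O(\log n)$. There are encodings $a\mapsto A$ and $x\mapsto X$ of $\{0,\dots,q-1\}^d$ as words, and words $R,J$, such that $AX\bmod R<J$ if and only if $\langle a,x\rangle\equiv0\pmod q$.*

*Proof.* Put $\beta=dq^2$, $A=\sum_{k<d}a_k\beta^k$, and $X=\sum_{k<d}x_k\beta^{d-1-k}$. No carries occur in the base-$\beta$ product $AX$, and its digit at position $d-1$ is $\langle a,x\rangle$. Since $q$ divides $\beta$, we can take $J=\beta^{d-1}$ and $R=qJ$. ∎

With $d=2$, a large $q$, $a=(b_i,1)$, and $x=(1,-b_j\bmod q)$, this tests equality of labels $b_i,b_j$. We call the resulting operation a *label sum*. One window sum can impose both a label test and a hyperplane test.

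**Lemma 3** (Tables). *Every function in FO-uniform $\mathsf{TC}^0$ can be evaluated on $z$-bit inputs in $O(1)$ steps, using $z^{O(1)}$ tokens per input.*

*Proof.* Its output bits are definable in first-order logic with order and majority quantifiers over pairs (Barrington et al., 1990). Following Merrill and Sabharwal (2025b), give each variable assignment a token. Atomic formulas are reads or local steps, and quantifiers are label sums. ∎

Iterated addition, iterated multiplication, and division are in this class (Hesse et al., 2002). Hence so is approximating elementary functions by their power series. For a small enough constant $\gamma>0$, a program can therefore build tables of such values with $O(n^\gamma)$ entries. In particular, it can produce the powers of two up to $n^\gamma$ in unary and count them into words. Constantly many multiplications give the larger powers, so programs can find $\ell$ and convert between words and bits.

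## 4 Rounding Enables Multiplying Large Integers

Packing $n$ input bits into words leaves about $\log n$ tokens per word. We need to compute a cyclic Fourier transform within this budget, and there are two obstacles:

1. Hard attention forms unweighted sums, so it only suits transforms with few distinct phases, such as the one on $\mathbb Z_q^r$ for small $q$. Embedding an ordinary convolution in that group by zero padding costs a factor $2^r$. Here $r=\Theta(\log n/\log\log n)$, so this is far over budget.
2. Harvey and van der Hoeven (2021) avoid zero padding. They give the axes distinct prime lengths close to a convenient one, and use Gaussians to resample each axis. However, they treat one axis at a time, which would take us $r$ rounds.

We adopt their plan, but factor the resampling into operations that can be applied along all axes at once. A related idea appears in the quantum Fourier transform of Kahanamoku-Meyer et al. (2025), which uses a few layers of small block transforms. At our block size its error is inverse polylogarithmic, which is too large for exact arithmetic.

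**Theorem 1** (Multiplication). *There are a fixed-depth transformer $T$ and a constant $c$ such that the following holds for every $k\ge1$ and all $k$-bit nonnegative integers $a,b$. Given the $n=2k+2$ tokens $\mathrm{BoS}\;a\times b$, and run in any $p$-bit binary format with $p\ge c\log n$, $T$ outputs the bits of $ab$ at its last $2k$ positions.*

Inputs of bounded length fit in a word, so we assume from now on that $n$ is large. We first need two nearly equal numbers with only small factors. Let $q=\lceil\ell^{1/10}\rceil$ and define

$$S_0=\prod_{\substack{0\le i\le10\\ i\text{ even}}}(q+i)^{\binom{10}i},\qquad S_1=\prod_{\substack{0\le i\le10\\ i\text{ odd}}}(q+i)^{\binom{10}i}.$$

By the mean value theorem for finite differences, $\ln(S_1/S_0)=9!/\zeta^{10}$ for some $\zeta\in[q,q+10]$. Set

$$\Delta=S_1/S_0-1=\Theta(1/\ell),\qquad M=S_0^2=\Theta(q^{1024}).$$

Call a matrix *elementary* if it has one of four types:

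- a diagonal matrix with entries of size $M^{O(1)}$;
- a 0/1 matrix with at most one 1 in each row;
- a 0/1 matrix with at most one 1 in each column;
- a matrix $I\otimes F_{q'}$, with *radix* $q'\in\{q,\dots,q+10\}$.

**Lemma 4** (Resampling). *For every integer $m$ with $(1-10^{-4}\Delta^2)M\le m\le M$, the matrix $F_m$ is entrywise within $\exp(-\Omega(\Delta^2M))$ of a product of $O(1)$ elementary matrices. Each has at most $(1+\Delta)^2M$ rows and columns. The sequence of types and radices does not depend on $m$.*

The proof, in Appendix B, gives the factors explicitly. What matters is that their dimensions exceed $m$ by a factor of only $1+O(1/\ell)$. This loss stays bounded in a tensor product of up to $\ell$ terms.

**Lemma 5** (Fourier Transform). *For every $L=O(n)$ there is a length $L^*\in[L,qL)$ at which a token program computes Fourier transforms in $O(1)$ steps. It handles any list of vectors of total length $O(n/q)$ with entries of size $n^{O(1)}$, to any fixed inverse-polynomial accuracy.*

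*Proof.* We store complex numbers as pairs of words with $O(\log n)$ fractional bits. Let $r$ be maximal with $M^r\le n^\gamma$, so that $r=O(\log n/\log\log n)$.

*Many short axes.* Consider transforms over $\mathbb Z_{q'}^j$, where $j\le r$ and $q'$ is a radix. For each input vector $f$, frequency $a$, and residue $t\in\mathbb Z_{q'}$, one token obtains

$$\sum_{x:\ \langle a,x\rangle\equiv t}f(x).$$

This is a window sum. A label test selects the vector $f$, and Lemma 2 applies to $(a,-t)$ and $(x,1)$, since $(r+1)\log((r+1)q')=O(\log n)$. The token multiplies its result by $e(-t/q')$, and a label sum adds over $t$. This uses $q'$ tokens per entry, or $O(n)$ in total.

*Products of primes.* For $5/8<\theta<1$, the number of primes in $[x,x+x^\theta]$ is asymptotic to $x^\theta/\ln x$ (Ingham, 1937). The interval in Lemma 4 has length at least $M^{0.9}$, so it contains distinct primes $m_1,\dots,m_r$. Put $N_j=m_1\cdots m_j$, with $N_0=1$.

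By the Chinese remainder theorem, $F_{N_j}$ equals $F_{m_1}\otimes\cdots\otimes F_{m_j}$ up to permutations of rows and columns (Good, 1958). Write $F_{m_i}\approx G_{i,K}\cdots G_{i,1}$ using Lemma 4, where $K=O(1)$. Then

$$\bigotimes_{i\le j}F_{m_i}\approx\Big(\bigotimes_{i\le j}G_{i,K}\Big)\cdots\Big(\bigotimes_{i\le j}G_{i,1}\Big).$$

The error in maximum row sum norm is at most $jM^{O(j)}\exp(-\Omega(\Delta^2M))=n^{-\omega(1)}$. Each factor on the right has dimensions at most $(1+O(\Delta))^jN_j=O(N_j)$.

Each factor also takes $O(1)$ steps. Its components all have the same type, so it is a local multiplication, a read, a label sum, or a list of transforms over $\mathbb Z_{q'}^j$. Its norm is $M^{O(j)}=n^{O(1)}$, so $O(\log n)$ fractional bits give the required accuracy.

Lemma 3 supplies the primes, the index maps, the encodings of Lemma 2, and the diagonal entries. These tables have $O(n^\gamma)$ entries. Each entry is obtained by trial division, mixed-radix conversion, or multiplying at most $r$ explicit numbers.

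*General lengths.* Take $d$ maximal with $N_r^d\le L$, and then $j$ maximal with $N_r^dN_j\le L$. The remaining ratio is less than $M$. Take $h\ge0$ minimal with $L^*=N_r^dN_jq^h\ge L$. Then $L^*<qL$ and $h=O(1)$. Also $d=O(1)$, because $N_r\ge n^{\gamma/2}$.

The factorization of Cooley and Tukey (1965) reduces $F_{L^*}$ to $O(1)$ rounds of the transforms above, separated by permutations and multiplications by roots of unity. Each root is a product of $O(1)$ tabulated ones, found by writing its exponent in base $\lceil n^\gamma\rceil$. ∎

Theorem 1 follows from Lemma 1 and the next lemma.

**Lemma 6** (Arithmetic in Parallel). *Given any list of pairs of $b$-bit signed integers, of total length $O(n)$, a token program can add, compare, and multiply all pairs in $O(1)$ steps.*

*Proof.* In an addition, the carry into a position is determined by the nearest lower position that does not propagate carries. A prefix sum numbers these positions, and a label sum fetches the right one. Subtraction and comparison follow by two's complement.

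For multiplication, handle signs separately. If $b\le\ell$, pack each operand into a word and multiply locally. Otherwise, cut the operands into $\lceil b/\ell\rceil$ digits in base $2^\ell$ and apply Lemma 5 with $L=2\lceil b/\ell\rceil$. The total length is $O(qn/\ell)=O(n/q)$.

Transform, multiply pointwise, transform back, and round. This gives the exact convolution of the digit sequences. Each coefficient has $O(1)$ digits in base $2^\ell$, so the product is a sum of $O(1)$ long integers, which we add as above. ∎

**Fixed Precision and Bounded Length Inputs.** The weights of $T$ depend on neither $n$ nor $p$, because $T$ measures the precision at run time. Theorem 1 can therefore be read with $p$ fixed.

**Corollary 1.1** (Precision Scaling). *In any $p$-bit binary format, the same transformer $T$ multiplies correctly on all inputs of length at most $2^{p/c}$.*

## 5 Log Depth Enables Iterated Matrix Multiplication

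Merrill and Sabharwal (2025a, Section 4) compute products in a finite monoid at log depth. They leave open whether this extends to matrices over $\mathbb Z$ or $\mathbb Q$, since even a single product is then a problem. With polynomial padding, their later characterization of $\mathsf{TC}^1$ covers this case (2025b). Without padding, the difficulty is that the intermediate results already fill the context.

**Theorem 2** (Iterated Matrix Multiplication). *For each $d$, there is a universal transformer that outputs the exact product of any sequence of $d\times d$ integer matrices when unrolled $\lceil\log_2n\rceil$ times. The entries are given in binary fields of equal length, and each position outputs $O(1)$ bits. The transformer uses no padding and works in every binary format with $p\ge c\log n$, for a constant $c$.*

*Proof.* Suppose there are $k$ matrices with $b$-bit entries, so $n=\Theta(kb)$. Each iteration multiplies adjacent pairs, until one matrix remains. After $j\le\lceil\log_2k\rceil$ iterations there are $\lceil k/2^j\rceil$ matrices, with entries of $O(2^j(b+\log d))$ bits. Their total length is $O(n)$, so the next iteration takes $O(1)$ steps by Lemma 6. Now apply Lemma 1. ∎

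For rational matrices, clear denominators and multiply the denominators separately. This gives the product as a fraction, not necessarily in lowest terms.

**Corollary 2.1** (Weighted Automata). *Let $f$ be computed by a weighted finite automaton over $\mathbb Q$. Then $\{w:f(w)>0\}$ is recognized by a log-depth universal transformer with no padding, in every binary format with $p\ge c\log n$.*

This family contains the regular languages. It also captures the $\mathsf{PNC}^1$-complete matrix problems that Merrill et al. (2026) show linear RNNs can solve with rational arithmetic. The value $f(w)$ may have $\Theta(n)$ bits, yet $O(\log n)$ bits per activation suffice for the transformer.

## 6 Log-Log Depth Enables Dividing Large Integers

We now return to division. We use Newton iterations of varying order, following Reif and Tate (1990).

**Theorem 3** (Division). *There is a universal transformer that, given binary integers $a\ge0$ and $a'>0$ in fields of equal length, outputs $\lfloor a/a'\rfloor$ and $a\bmod a'$ when unrolled $O(\log\log n)$ times. It uses no padding and works in every binary format with $p\ge c\log n$, for a constant $c$.*

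*Proof.* Scale $a'$ by a power of two to get $y\in[1/2,1)$. Call $x$ a *$b$-bit reciprocal* if it has $O(b)$ bits and $|1-xy|\le2^{-b}$. Word division gives a 4-bit reciprocal. An $n$-bit reciprocal determines the quotient to within 1, and Lemma 6 then gives the exact answer.

Let $x$ be a $b$-bit reciprocal, with $b\ge4$, and let $k\ge2$. Truncate $y$ to $kb+4$ fractional bits to get $y'$, and put

$$\delta=1-xy',\qquad x'=x\sum_{j<2k}\delta^j.$$

Then $|\delta|\le2^{1-b}$, so $|1-x'y'|=\delta^{2k}\le2^{-kb-4}$. Truncating $x'$ to $kb+4$ fractional bits gives a $kb$-bit reciprocal. For $k=2$ and $b\le n$, this takes $O(1)$ steps by Lemma 6.

We claim that it also takes $O(1)$ steps when $k\ge\ell$ and $bk^D\le n$, for a suitable constant $D$. Write the numerator of $|\delta|$ as $P(2)$, where $P$ has 0/1 coefficients and degree $O(kb)$. For $j<2k$, the polynomial $P^j$ has degree below $L=O(k^2b)$ and coefficients of $O(k\ell)$ bits. We can recover it by a length-$L$ Fourier transform, pointwise powering, and an inverse transform, all at $O(k\ell)$ bits of precision.

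Each transform is a convolution between two pointwise multiplications (Bluestein, 1970). Packing the coefficients turns the convolution into $O(1)$ integer multiplications of $O(Lk\ell)$ bits (Schönhage, 1982), to which Lemma 6 applies. Since $\ell\le k$, each pointwise operation involves $k^{O(1)}$ bits, so Lemma 3 performs it on $k^{O(1)}$ tokens.

Evaluating the $P^j$ at 2 and combining them means adding $k^{O(1)}$ long integers. The column sums are words, so this reduces to $O(1)$ additions as in Lemma 6. Everything fits in $bk^{O(1)}$ tokens, which proves the claim.

While $n/b\ge\ell^D$, take $k=\lfloor(n/b)^{1/D}\rfloor$. Each such round shrinks $\log(n/b)$ by a constant factor, so there are $O(\log\log n)$ of them. Another $O(\log\log n)$ rounds with $k=2$ reach $b\ge n$. Now apply Lemma 1. ∎

## 7 Comparing Rounding to Scaling Width

Under exact arithmetic, the score in Lemma 1 would be bilinear and would perform no modular test. For a single head, we can measure how much width the rounding replaces.

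**Proposition 1** (Width Scaling). *There is an attention pattern between $n$ or fewer queries and keys that a rounded head of dimension 2 realizes with $O(\log n)$ bits. Any exact-arithmetic hard-attention head realizing it has dimension $n^{\Omega(1/\log\log n)}$.*

*Proof.* Let $d=\lfloor\log n/\log\log n\rfloor$. Let query $a\in\{0,1\}^d$ attend to the keys $x\in\{0,1\}^d$ with $\langle a,x\rangle$ even. By Lemma 2 this is one window test, which uses two coordinates in Lemma 1.

Suppose an exact head of dimension $D$ has this pattern. Subtract from each row of its score matrix a threshold just below that row's maximum. The result has rank at most $D+1$ and sign pattern $(-1)^{\langle a,x\rangle}$. Every real matrix with this sign pattern has rank at least $2^{d/2}$ (Forster, 2002). ∎

With polynomial padding, transformer expressivity is insensitive to many architectural choices (Merrill and Sabharwal, 2025b; Svete et al., 2026). Our results call for more care without padding. In particular, a lower bound that uses the low rank of exact attention scores need not apply to rounded transformers, however many bits they have.

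## 8 Conclusion

One fixed transformer can multiply integers of every length in a single forward pass, by making use of the rounding of its query–key products. Looping adds exact iterated matrix products and division, still without padding. Three questions remain open here: whether fixed weights can divide at fixed depth, whether Theorem 1 holds under exact arithmetic, and whether Theorem 2 extends to matrices whose dimension grows with $n$.

## Limitations

These are expressivity results with very large constants, and we make no claim that training finds such weights. The constructions use unmasked heads. They also require each query–key product to be rounded in a binary format. This is an instance of the model of Merrill and Sabharwal (2025a), but it excludes fused or higher-precision dot products. Proposition 1 concerns one head and is not a lower bound for multi-layer transformers.

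## A Building Blocks

This appendix supplies the facilities used in Lemma 1. Each step has a bounded number of sublayers, and every nonzero vector we normalize has length at least $n^{-O(1)}$. Rounding therefore changes the results of a step by at most $un^{O(1)}$, provided each lookup has an inverse-polynomial gap. We choose the constant in $p\ge c\log n$ last, so that these changes are absorbed by the error terms below.

### A.1 Storage and Polynomials

The embedding supplies a cell containing 1. We keep a signed scratch quantity as its positive and negative parts, and speak of the pair as one cell. Every scratch coordinate then receives a copy of a single hidden unit or head coordinate.

*Squaring.* Reading $(1,a)$ yields $\rho=(1+a^2)^{-1/2}$. Reading $(1,\rho)$ and subtracting the two coordinates yields

$$\frac{1-\rho}{\sqrt{1+\rho^2}}=\frac{a^2}{\sqrt8}\,(1+O(a^2)).$$

*Initial layers.* Unmasked and causal heads with zero scores average the BoS indicator to get $1/n$ and $1/(i+1)$. Squaring $1/n$ constantly many times gives an inverse-polynomial number $\varepsilon\le n^{-C}$, identical at all tokens. Reading $(1/y,\varepsilon)$ yields $\varepsilon y(1+O(\varepsilon^2y^2))$. We apply this with $y=n$, with $y=i+1$, and with $y$ a positive code for the input symbol, whose reciprocal is in the embedding.

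*Levels.* Let $\varepsilon_0=\varepsilon$ and $\varepsilon_{t+1}=\varepsilon_t^2/\sqrt8$. For a real $y$ of size $n^{O(1)}$, say that a cell *holds $y$ at level $t$* if it contains $\varepsilon_t(y\pm\varepsilon n^{O(1)})$. These exponents depend on the program but not on $C$.

Reading such cells together with the constant 1 rescales them by only $1\pm\varepsilon^2n^{O(1)}$. A feedforward sublayer can therefore form linear combinations within a level. Squaring and the identity $4yy'=(y+y')^2-(y-y')^2$ give products at the next level. Multiplying by 1 raises the level of any quantity. Hence any finite set of fixed integer polynomials can be held at a common level, whose scale is the $\eta$ of Lemma 1.

A register is stored as $O(1)$ base-$n$ digits at level 0, after adding a fixed power of $n$ to make it nonnegative. Its value is a polynomial in these digits and $n$.

### A.2 Floors

**Lemma 7** (Floors). *Suppose cells hold reals $P\ge0$ and $Q\ge1/n$, and $P/Q$ is at least $n^{-O(1)}$ away from every integer. Then a fixed number of layers can store the digits of $\lfloor P/Q\rfloor$ at level 0.*

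*Proof.* Suppose first that $P/Q<n$. Attend with query $(2P-Q,-Q)$ and key $(j,j^2)$, held at a common level, and with value $j$ at level 0. Up to scale and a term independent of $j$, the score is

$$-Q\left(j-P/Q+\tfrac12\right)^2\pm\varepsilon n^{O(1)}.$$

For large enough $C$, its unique maximizer is $j=\lfloor P/Q\rfloor$, with an inverse-polynomial gap.

In general, find the leading digit by replacing $Q$ with $n^sQ$ for a suitable constant $s$. Subtract that digit's contribution from $P$ and repeat with $s-1$. Every ratio encountered remains $n^{-O(1)}$ away from the integers. ∎

An integer ratio $P/Q$ is handled by applying Lemma 7 to $(2P+Q)/(2Q)$. Floor division of words $P\ge0$ and $Q>0$ uses $(2P+1)/(2Q)$, and signs are treated separately. This gives step 1.

For step 2, use the same head at the desired index plus $1/2$, with the register's digits as values. For step 3, average with a causal head with zero scores and multiply by $i+1$. We pass every result through Lemma 7. The digits are thus freshly copied from the position table, and errors do not accumulate across steps.

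### A.3 Clearing Stored Values

A step writes its result to a temporary register that its scratch computations never read. We then undo the scratch sublayers in reverse order, as in Merrill and Sabharwal (2025a, Appendix A). Each is run again with its output weights negated. It sees the same input bits and so recomputes the same numbers. Its output weights only copy those numbers, so the scratch cells return to exactly zero.

Finally, a sublayer reads the constant 1, the old register, and the temporary register. It adds their difference to the old register and subtracts the temporary register from itself. The residue is at most $\varepsilon^3n^{O(1)}+O(u)$, independently of the number of earlier steps. The storage invariant therefore holds for any number of iterations.

At the end, the program writes its output symbol in one-hot registers, and the unembedding selects the largest.

## B Resampling Proof

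*Proof of Lemma 4.* The idea is to sample the spectrum on a convenient grid and then stretch it slightly. We obtain the stretch from four small shears of the time–frequency plane, each of which is diagonal in time or in frequency.

Put

$$\tau=1+\Delta,\qquad M_1=\tau M=S_0S_1,\qquad M_2=\tau^2M=S_1^2.$$

Both $M_1$ and $M_2$ are products of $O(1)$ radices. By Cooley–Tukey, $F_{M_1}$, $F_{M_2}$, and their inverses are products of $O(1)$ elementary matrices.

Index a vector of length $L$ by the integers $I_L$ in $[-L/2,L/2)$, and let $\hat h(\omega)=\int h(t)e(-\omega t)\,dt$. Call a quantity *negligible* if it is $\exp(-\Omega(\Delta^2M))$. Factors of $M^{O(1)}$ preserve this property. By linearity, it suffices to follow the basis vector at an index $x\in I_m$. The factors we use will not depend on $x$.

**Packets.** A *packet* with center $(c,\nu)$ is a function

$$g(t)=\lambda\exp(-\pi Mz(t-c)^2)\,e(M\nu t),\qquad|z-1|\le\tfrac1{10},\quad|\lambda|=O(1).$$

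Up to a constant of modulus one, its Fourier transform is

$$\hat g(\omega)=\lambda(Mz)^{-1/2}\exp\!\Big(-\frac{\pi(\omega-M\nu)^2}{Mz}\Big)e(-c\omega).$$

Call $h$ *confined* if it is a sum of $O(M)$ packets with $|c|,|\nu|\le1/2+\Delta/5$. Such a function has negligible Gaussian tails on $|t|\ge\tau/2$, and $\hat h$ has negligible Gaussian tails on $|\omega|\ge M_1/2$.

The *time samples* of $h$ are $h(j/M_1)$, and its *frequency samples* are $\hat h(k/\tau)$, for $j,k\in I_{M_2}$. Poisson summation gives

$$\sum_{j\in\mathbb Z}h(j/M_1)\,e(-jk/M_2)=M_1\sum_{s\in\mathbb Z}\hat h(k/\tau+sM_1).$$

For confined $h$, the terms with $j\notin I_{M_2}$ or $s\ne0$ have negligible sum. Thus $F_{M_2}/M_1$ and its inverse convert between time and frequency samples with negligible error.

**Step 1: Windowing.** Define

$$w(t)=M^{-1/2}\sum_{\substack{c\in M^{-1}\mathbb Z\\|c|\le1/2+\Delta/10}}\exp(-\pi M(t-c)^2),\qquad h(t)=w(t)\,e(-xt).$$

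By Poisson summation, the expression for $w$ without the restriction on $|c|$ equals $1+O(e^{-\pi M})$. Hence $w(t)-1$ is negligible for $|t|\le1/2$. The function $h$ is a sum of packets with $z=1$, $|c|\le1/2+\Delta/10$, and $|\nu|=|x|/M\le1/2$.

To obtain its time samples, pad the input with zeros to length $M_1$ and apply $F_{M_1}$. Then extend periodically to $I_{M_2}$ and multiply by $w(j/M_1)$.

**Step 2: Stretching.** Let $X(\alpha)$ multiply a function by $e(\alpha Mt^2/2)$. Let $Y(\beta)$ multiply its Fourier transform by $e(-\beta\omega^2/(2M))$. The formulas for $g$ and $\hat g$ show that these act on packets by

$$X(\alpha):\ (c,\nu,z)\mapsto(c,\ \nu+\alpha c,\ z-i\alpha),$$

$$Y(\beta):\ (c,\nu,z^{-1})\mapsto(c+\beta\nu,\ \nu,\ z^{-1}+i\beta).$$

Set $\mu=m/M$, $\alpha=\Delta/100$, and $\beta=(\mu-1)/\alpha$. The hypothesis on $m$ gives $|\beta|\le\Delta/100$. Apply, in order,

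$$X(\alpha),\quad Y(\beta),\quad X(-\alpha/\mu),\quad Y(-\beta\mu).$$

Each operator moves a center by at most $\Delta/90$ and changes $z$ by $O(\Delta)$. It changes $|\lambda|$ by a factor $1+O(\Delta)$. All intermediate functions are therefore confined. So we can carry out the four operators on samples, using diagonal matrices and conversions by $F_{M_2}$, with negligible error.

Since $1+\alpha\beta=\mu$, their combined action on centers is

$$\begin{pmatrix}1&-\beta\mu\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\alpha/\mu&1\end{pmatrix}\begin{pmatrix}1&\beta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}=\begin{pmatrix}\mu&0\\0&1/\mu\end{pmatrix}.$$

The operators $X$ and $Y$ and the unitary dilations belong to the metaplectic representation, in which an operator is determined up to a scalar by its $2\times2$ matrix (Folland, 1989, Chapter 4). The composite is thus a scalar multiple of $h\mapsto h(t/\mu)$.

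To find the scalar, apply the composite to $\exp(-\pi Mt^2)$. The two $X$ operators fix the value at 0. The two $Y$ operators multiply it by $(\mu+i\beta)^{-1/2}$ and $((\mu+i\beta)/\mu)^{1/2}$. We therefore end with the frequency samples of

$$h_*(t)=\mu^{-1/2}h(t/\mu).$$

**Step 3: Reading off.** For $\xi\in I_m$, Poisson summation gives

$$\sum_{k\in\mathbb Z}\hat h_*(k/\tau)\,e(k\xi/M_1)=\tau\sum_{s\in\mathbb Z}h_*(\xi/M+s\tau).$$

Since $h_*$ is confined, we may discard the terms with $k\notin I_{M_2}$ or $s\ne0$. To compute the remaining left side, add together the frequency samples whose indices agree modulo $M_1$, and apply $M_1F_{M_1}^{-1}$. The remaining right side is

$$\tau\mu^{-1/2}\,w(\xi/m)\,e(-x\xi/m).$$

Keep the coordinates $\xi\in I_m$ and multiply by $\mu^{1/2}/\tau$. Because $|\xi/m|\le1/2$, the result is $e(-x\xi/m)$ up to a negligible error. This is column $x$ of $F_m$.

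We used $O(1)$ elementary matrices of dimensions at most $M_2$, in a sequence of types and radices independent of $m$. ∎
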